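# When Can a Team Forget the Order of Its Observations? Lossless Clustering under Correlated Noise in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal planners for *decentralized partially observable Markov decision processes (Dec-POMDPs)* merge histories that are *probabilistically equivalent*. In the Dec-Tiger problem, this lets a listening agent keep only the counts of its observations. If the agents' hearing errors are correlated, however slightly, the criterion merges nothing. This article asks whether the order of observations can still be forgotten, without loss for any reward function. For two agents who listen to a fixed state, we show that there is a *collapse stage* $\tau$, possibly infinite, before which order matters and from which it never matters again. We give an exact finite test for $\tau=2$, which Dec-Tiger passes at every correlation strength. Our main result determines, up to a boundary case, whether $\tau$ is finite. If the Sinkhorn scalings of the noise can be sampled without communication, with some slack, then counts become *exactly* lossless after finitely many stages. If they cannot be so sampled, then every lossless clustering has exponentially many clusters. Finally, we show that the collapse can occur arbitrarily late.

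## 1. Introduction

Agents that cooperate without communicating use their observations in two ways: to estimate the state of the world, and to predict what their teammates have seen. The second use makes it hard to discard any part of a history. The number of Dec-POMDP policies is doubly exponential in the horizon, and optimal planning is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002).

Oliehoek, Spaan, Amato, and Whiteson (2013) showed that much of this growth can often be avoided. Their planner, GMAA\*-ICE, merges two histories of an agent when they induce the same distribution over states and histories of the other agents. They illustrate this criterion, *probabilistic equivalence (PE)*, with Dec-Tiger: hearing the tiger left and then right is equivalent to hearing it right and then left. After $t$ stages of listening, $2^t$ histories reduce to $t+1$ counts.

The example relies on independent hearing errors. Agents in the same hallway are likely to be misled by the same disturbances. The time at which one agent heard "left" then says something about the time at which the other did, and PE keeps all $2^t$ histories apart. Yet the counts remain a sufficient statistic for the state. Is the order now useful to the team, or has the criterion merely failed to notice that it is useless?

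Both can happen. There is also a third possibility: order can be useful for a long time and then become exactly worthless.

### 1.1 Contributions

We study two agents during a phase in which both listen and the state is fixed. The contributions are:

1. We prove that if clustering by counts is lossless at one stage $t\ge2$, then it is lossless at all later stages (Theorem 1). This gives an exact test for whether order never matters (Theorem 2).

2. We introduce the *scaling box*, which does not depend on the horizon. If it is strictly local in the sense of Bell, then counts are lossless from some stage on (Theorem 3). This is the main result.

3. We prove a converse for all clusterings. If the scaling box is not local, then each agent needs exponentially many clusters (Theorem 4).

4. We exhibit immediate, delayed and absent collapse in variants of Dec-Tiger, and show that finite delays can be arbitrarily long (Theorem 5).

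Theorems 3 and 4 leave one case undecided, that of a scaling box which is local but not strictly local.

### 1.2 Organization

Section 2 gives the model and the tools. Section 3 treats immediate collapse, and Section 4 treats eventual collapse. Section 5 contains case studies. Sections 6 and 7 discuss related and future work, and Section 8 concludes. The longer proofs are in the appendix.

## 2. Background

We first describe listening phases and lossless clustering. We then relate losslessness to a sampling problem.

### 2.1 Listening Phases

**Definition 1** (Listening phase). A state $s$ is drawn from a positive distribution on a finite set and stays fixed. It specifies a *post* $i\in I$ for agent 1 and a post $j\in J$ for agent 2. Every pair of posts is possible, and each agent knows its own post. At each stage the agents privately observe $x\in X$ and $y\in Y$, where $(x,y)$ is drawn afresh from $O(x,y\mid s)>0$. All these sets are finite.

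A post may be a location or a sensor mode. The usual case has one post per agent. After $t$ stages, the histories are $\theta_1=(i,\vec x)$ and $\theta_2=(j,\vec y)$. The *counts* $m\in\mathbb N^X$ and $n\in\mathbb N^Y$ record how often each observation occurs in $\vec x$ and $\vec y$. We assume the following throughout.

- **(A1)** There are positive matrices $K_{ij}$ and positive functions $\alpha_s,\beta_s$ with $O(x,y\mid s)=\alpha_s(x)K_{ij}(x,y)\beta_s(y)$.
- **(A2)** Two histories of an agent with equal length and different counts induce different beliefs over $s$.

Assumption (A1) says that the *odds ratios*

$$\psi_{ij}(x,x';y,y')=\frac{K_{ij}(x,y)K_{ij}(x',y')}{K_{ij}(x,y')K_{ij}(x',y)}\tag{2.1}$$

of $O(\cdot\mid s)$ depend on the state only through the posts. We will see that counts cannot be lossless without it. Assumption (A2) excludes useless sensors, and is needed only to show that a clustering is *not* lossless.

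*Example* 1 (Correlated Dec-Tiger). The tiger's side and the two posts are independent and uniform. Each agent hears the correct side with probability $0.85$. At posts $(i,j)$, the observations have a prescribed odds ratio $\psi_{ij}\in(0,\infty)$. These data determine $O$, and (A1) and (A2) hold. The standard benchmark has one post per agent and $\psi=1$.

### 2.2 Lossless Clustering

At the end of the phase, the rest of a Dec-POMDP is a *collaborative Bayesian game (CBG)*. Its types are histories, its actions are sub-tree policies, and its payoff depends on the state and the chosen sub-trees (Oliehoek et al., 2013, Section 3.1.2). PE makes no reference to this payoff, and we ask for the same generality.

**Definition 2.** A *clustering* partitions each agent's histories at stage $t$. It is *lossless* if, for all finite action sets and every payoff $R(s,a_1,a_2)$, some optimal joint policy is constant on clusters. *Count clustering* merges histories with the same post and counts.

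Count clustering leaves polynomially many types. By contrast, if $(i,\vec x)$ and $(i,\vec x')$ are PE, then for every $j$ the products $\prod_lK_{ij}(x_l,y_l)$ and $\prod_lK_{ij}(x'_l,y_l)$ are proportional as functions of $\vec y$. Varying one $y_l$ shows that rows $x_l$ and $x'_l$ of $K_{ij}$ are proportional. So PE merges nothing for generic noise, and nothing in Example 1 when all $\psi_{ij}\ne1$.

The next lemma combines two standard arguments from the comparison of information structures (Blackwell, 1953; Lehrer, Rosenberg, & Shmaya, 2010).

**Lemma 1.** *For every lossless clustering, there is a random pair of maps $(f,g)$ from histories to histories, independent of $(s,\theta_1,\theta_2)$, with the following properties. The maps are constant on clusters, they preserve posts and counts, and $(s,f(\theta_1),g(\theta_2))$ has the same distribution as $(s,\theta_1,\theta_2)$.*

*Proof.* Take histories as actions. Mixtures of clustered policies produce a polytope of distributions over states and joint actions. If it missed the distribution of $(s,\theta_1,\theta_2)$, a separating hyperplane would give a payoff for which the identity policy beats all clustered policies. This yields $(f,g)$.

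Let $b(\theta)$ be the belief induced by $\theta$, and put $\theta'=f(\theta_1)$. Then $b(\theta')=\mathbf E[b(\theta_1)\mid\theta']$, and these two beliefs have the same distribution. Hence

$$\mathbf E|b(\theta_1)-b(\theta')|^2=\mathbf E|b(\theta_1)|^2-\mathbf E|b(\theta')|^2=0.$$

The belief determines the post and, by (A2), the counts. The same argument applies to $g$. □

In particular, every lossless clustering refines count clustering.

### 2.3 Local Boxes

We use standard terminology from the study of Bell inequalities (Brunner et al., 2014). A *box* assigns to each pair of inputs, one per agent, a distribution over pairs of outputs. It is *local* if the agents can sample it with shared randomness and no communication. A box with infinitely many inputs is local if all its finite restrictions are. For finitely many inputs, the local boxes form a polytope. Mixtures and sequential compositions of local boxes are local.

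**Definition 3.** The *order box* $P_t$ has inputs $(i,m)$ and $(j,n)$, where $m$ and $n$ each sum to $t$. It outputs sequences $\vec x,\vec y$ with these counts, with probability proportional to $\prod_{l=1}^tK_{ij}(x_l,y_l)$.

By (A1), $P_t$ is the distribution of the sequences given the state and the counts. Each agent's output, taken alone, is uniform among the sequences with its counts.

**Lemma 2.** *Count clustering is lossless at stage $t$ if and only if $P_t$ is local.*

*Proof.* If $P_t$ is local, the agents can generate substitute sequences from their counts and apply an optimal policy to them. This attains the optimal value, and so does the best realization of the randomness. For the converse, condition on posts and counts in Lemma 1. □

Lemma 1 does not use (A1). If counts are lossless at some $t\ge2$, it shows that the distribution of the order, given posts and counts, is independent of $s$. Comparing two orders that differ by one swap in $\vec y$ recovers (2.1). Thus (A1) is necessary.

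To show that boxes are local, we use the projective tensor norm. For a function $F(p,q)$ on a product of finite sets, let

$$\|F\|=\min\Big\{\sum_l|c_l| : F(p,q)=\sum_lc_lf_l(p)g_l(q),\ |f_l|\le1,\ |g_l|\le1\Big\}.$$

For infinite sets, take the supremum over finite restrictions. The variable $p$ always collects agent 1's data, and $q$ collects agent 2's. We need three standard facts.

- **(N1)** $\|FG\|\le\|F\|\|G\|$ for pointwise products. Substituting a function of $p$ for $p$, or of $q$ for $q$, does not increase the norm.
- **(N2)** If $p$ takes $M$ values, then $\|F\|\le\sqrt{2M}\sup|F|$. This is the dual form of Khintchine's inequality (Szarek, 1976).
- **(N3)** If $F$ is smooth near a product of compact Euclidean sets, then $\|F\|$ is bounded in terms of finitely many derivatives of $F$. This follows by expanding a smooth periodic extension in a Fourier series.

**Lemma 3.** *Let $\mu\nu$ be a box in which the agents randomize independently. Let $F$ be a function of the inputs and outputs whose average over either agent's output is zero. If $\|F\|\le1/4$, then $\mu\nu(1+F)$ is local.*

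*Proof.* Write $F=\sum_lc_lf_lg_l$ with $c_l\ge0$ and $\sum_lc_l\le1/4$. Subtract from each $f_l$ and $g_l$ its mean given the input. This leaves $F$ unchanged and gives $|f_l|,|g_l|\le2$. The box $\mu\nu(1+f_lg_l/4)$ is the average of $\mu(1+\sigma f_l/2)\,\nu(1+\sigma g_l/2)$ over a shared sign $\sigma$. Mix these boxes with weights $4c_l$, and give the remaining weight to $\mu\nu$. □

## 3. Immediate Collapse

One might expect longer histories to offer more ways of exploiting order. The first theorem shows that the implication runs in the other direction.

**Theorem 1** (Permanence). *If count clustering is lossless at a stage $t\ge2$, then it is lossless at every stage $t'\ge t$.*

*Proof.* Given counts of size $t'$, each agent starts with its sorted sequence. The agents repeat the following step. They choose a common random set of $t$ positions. Each computes its own counts on that set, and they refill the set using $P_t$. By Lemma 2, each step is local.

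For fixed inputs, this is a block Gibbs sampler for $P_{t'}$. Since $K_{ij}>0$, a step can leave everything unchanged, and it can also swap any two entries of one sequence alone. The chain is therefore aperiodic and irreducible, and it converges to $P_{t'}$. The local polytope is closed, so $P_{t'}$ is local. □

**Definition 4.** The *collapse stage* $\tau\in\{2,3,\dots,\infty\}$ is the least $t\ge2$ at which count clustering is lossless.

Fix orders on $X$ and $Y$. The *Yule matrix* $Q$ has a row for each $(i,\,x<x')$ and a column for each $(j,\,y<y')$. Its entries are Yule's coefficients $(\psi-1)/(\psi+1)$, with $\psi$ given by (2.1).

**Theorem 2.** *Count clustering is lossless at every stage if and only if $\|Q\|\le1$.*

*Proof.* By Theorem 1, it suffices to consider $P_2$. An agent with two equal observations has only one possible output. Otherwise its output is a uniform sign, which says whether its sequence is increasing. When both agents output signs, the expected product is the corresponding entry of $Q$.

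If $P_2$ is local, then $Q$ is a mixture of rank-one sign matrices, which is equivalent to $\|Q\|\le1$. Conversely, such a mixture, followed by a common random sign flip, samples $P_2$. □

The test is a finite linear program that does not involve the horizon.

**Corollary 1.** *We have $\tau=2$ in each of the following cases:*

1. *Agent 1 has one post and two observations.*
2. *All entries of $Q$ have absolute value at most $1/\sqrt{2M}$, where $M=|I|\binom{|X|}2$.*

*Proof.* In the first case $Q$ has one row, so $\|Q\|=\max|Q|<1$. The second case follows from (N2). □

Thus, in Dec-Tiger with one post and any $\psi\ne1$, the coarsest lossless clustering has $t+1$ types per agent, while PE leaves $2^t$. The clustering is also incremental, since an observation simply increments one count.

## 4. Eventual Collapse

When $\|Q\|>1$, order matters at stage 2. We now ask whether it matters forever. Section 4.1 states the criterion, and Sections 4.2 and 4.3 prove its positive half.

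### 4.1 The Scaling Box

For probability vectors $u$ on $X$ and $v$ on $Y$, there is a unique distribution of the form $\alpha(x)K_{ij}(x,y)\beta(y)$ with marginals $u$ and $v$ (Sinkhorn, 1967).

**Definition 5.** The *scaling box* $\Pi$ has inputs $(i,u)$ and $(j,v)$, and outputs one pair $(x,y)$ from this distribution. It is *strictly local* if

$$\Pi=\varepsilon\,(u\otimes v)+(1-\varepsilon)\Lambda$$

for some $\varepsilon>0$ and some local box $\Lambda$.

Strict locality means that the agents could sample a slightly more correlated box than $\Pi$.

**Theorem 3** (Eventual collapse). *If $\Pi$ is strictly local, then $\tau<\infty$.*

**Theorem 4** (No collapse). *If $\Pi$ is not local, then there is $c>0$ such that, for all large $t$, every lossless clustering leaves each agent at least $e^{ct}$ clusters. In particular, $\tau=\infty$.*

Theorem 4 is proved in Appendix A.2. The difficulty in Theorem 3 is that its hypothesis concerns only the limiting frequencies of observation pairs. Its conclusion requires sampling $P_t$ exactly, including its exponentially unlikely outcomes.

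### 4.2 Generating All but the Last Observations

Let $B_r$ be the box that outputs the first pair of $P_r$. With $u=m/r$ and $v=n/r$, its marginals are $u$ and $v$. Wherever $u_xv_y>0$, write

$$B_r(x,y)=u_xv_y\,\rho_r(x,y),\qquad \Pi(x,y)=u_xv_y\,\rho(x,y).$$

**Lemma 4.** *As a function of $(i,m,x)$ and $(j,n,y)$, the difference $\rho_r-\rho$ satisfies $\|\rho_r-\rho\|=O(1/r)$.*

*Proof.* See Appendix A.1. □

Assume from now on that $\Pi$ is strictly local. The boxes $B_r$ and $\Pi$ have the same marginals. By Lemmas 3 and 4, half of the product component of $\Pi$ can absorb $B_r-\Pi$ when $r$ is large. After halving $\varepsilon$, we can therefore fix $k\ge2$ such that

$$B_r=\varepsilon\,(u\otimes v)+(1-\varepsilon)(\text{a local box})\qquad\text{for all }r>k.\tag{4.1}$$

Given the first pair of $P_r$, the rest follows $P_{r-1}$ on the remaining counts, and each agent knows its own remaining counts. The agents can thus generate all but the last $k$ pairs exactly. The last block is the obstacle, because $P_k$ need not be local.

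Let $U$ be the box in which each agent privately shuffles a block of $k$ observations. Define

$$P^w=P_k+w\,(U-P_k).$$

We call $w$ the *noise level*. Level $0$ is correct, level $1$ is an independent shuffle, and a negative level exaggerates the correlation. For $r\ge2k$, let $D_r^w$ be the box that draws the counts of the first $k$ positions as $P_r$ does, and orders these positions by $P^w$.

**Lemma 5.** *There is $\delta\in(0,1)$ such that:*

1. *$P^w$ is local for all $w\in[1-\delta,1]$;*
2. *$D_r^w$ is local for all $w\in[-\delta,1]$ and all $r\ge2k$.*

*Proof.* The boxes $P_k$ and $U$ have the same marginals, and $P^w=U\,[1+(1-w)(P_k/U-1)]$. Lemma 3 gives the first claim.

The box $D_r^0$ is the composition of $B_r,\dots,B_{r-k+1}$. By (4.1),

$$D_r^0=\varepsilon^k\mu\nu+(1-\varepsilon^k)(\text{a local box}),$$

where $\mu$ and $\nu$ draw $k$ observations without replacement. Also $D_r^0=\mu\nu F_r$, where $F_r$ is a product of $k$ factors $\rho_r,\dots,\rho_{r-k+1}$. The proof of Lemma 4 shows that $\rho$ is smooth. Lemma 4, (N1) and (N3) thus bound $\|F_r\|$ uniformly in $r$.

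Put $H=U/P_k-1$, a fixed function of the posts and the block. Then

$$D_r^w=D_r^0(1+wH)=\varepsilon^k\mu\nu\,(1+w\varepsilon^{-k}F_rH)+(1-\varepsilon^k)(\text{a local box}).$$

The signed box $\mu\nu F_rH=D_r^1-D_r^0$ has zero marginals. Lemma 3 therefore applies for $|w|\le\delta$, with $\delta$ independent of $r$. Finally, $D_r^1$ is local, since it is $D_r^0$ followed by private shuffles. Convexity covers the intermediate levels. □

### 4.3 Cancelling the Last Block

The last block must be noisy, but earlier blocks may have slightly negative noise. We choose the levels at random so that their effects cancel to all orders.

**Lemma 6.** *For every $\delta\in(0,1)$, there are an integer $L$ and a finitely supported random vector $(w_1,\dots,w_L)\in[-\delta,1]^{L-1}\times[1-\delta,1]$ such that, as polynomials in $z$,*

$$\mathbf E\prod_{l=1}^L(1+w_lz)=1.\tag{4.2}$$

*Proof.* Let $p=(1+z)^2$ and $q=(1+(1-\delta)z)^2$. They are coprime, so $a_0p+b_0q=1$ for some polynomials $a_0,b_0$. Their sum is positive on $Z=[-1/\delta,1/\delta]$. Choose a polynomial $g$ uniformly close to $1/(p+q)$ on $Z$, and put

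$$e=1-g(p+q),\qquad a=g+ea_0,\qquad b=g+eb_0.$$

Then $ap+bq=1$. If the approximation is close enough, $a$ and $b$ are positive on $Z$.

By a theorem of S. Bernstein, a polynomial that is positive on $Z$ is a nonnegative combination of products $(1+\delta z)^c(1-\delta z)^d$ (see Powers & Reznick, 2000). Substituting these expansions writes $1$ as a nonnegative combination of products $\prod_l(1+w_lz)$. Each product has a factor with level $1$ or $1-\delta$, which we place last. Pad the products to a common length with level $0$. Setting $z=0$ shows that the coefficients sum to one. □

*Proof of Theorem 3.* Take $\delta$ from Lemma 5 and $L$ from Lemma 6, and let $t=Lk$. The agents proceed as follows.

1. They draw $(w_1,\dots,w_L)$ from their shared randomness.
2. For $l=1,\dots,L-1$, they generate block $l$ by applying $D^{w_l}_{t-(l-1)k}$ to their remaining counts.
3. They order the last block by $P^{w_L}$.
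4. They apply a common uniformly random permutation to the $L$ blocks.

This procedure is local by Lemma 5. Whatever the levels, the counts of the $L$ blocks have the same joint distribution as under $P_t$. Given these counts, steps 2 and 3 order the blocks independently by $P^{w_1},\dots,P^{w_L}$, whereas $P_t$ orders them independently by $P_k$.

After step 3, the output distribution is therefore

$$\sum_{S\subseteq\{1,\dots,L\}}\Big(\prod_{l\in S}w_l\Big)T_S,$$

where the signed box $T_S$ uses $U-P_k$ on the blocks in $S$ and $P_k$ on the others. The block counts are exchangeable under $P_t$. Step 4 thus turns $T_S$ into a signed box $\bar T_{|S|}$ that depends only on $|S|$.

The expected coefficient of $\bar T_d$ is the coefficient of $z^d$ in (4.2), which vanishes for $d\ge1$. The output is exactly $\bar T_0=P_t$, and Lemma 2 gives $\tau\le t$. □

## 5. Case Studies

We now show that all three behaviors occur in variants of Dec-Tiger. We use the inequality of Clauser, Horne, Shimony, and Holt (1969), or CHSH. If a local box has outputs $\pm1$, with expected products $E_{ij}$, then

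$$E_{11}+E_{12}+E_{21}-E_{22}\le2.$$

As in Definition 2, saying that order matters means that it matters for some reward function.

### 5.1 Two Listening Posts

In Example 1, give each agent two posts. Let $\psi_{11}=\psi_{12}=\psi_{21}=\psi>1$ and $\psi_{22}=1/\psi$. PE merges nothing for any such $\psi$.

**For $\psi\le3$, order never matters.** This is Corollary 1 with $M=2$. For $\psi>3$, the matrix $Q$ violates CHSH, so $\tau>2$.

**For $\psi>9$, order matters forever.** At uniform marginals, $\Pi$ has expected products $\pm(\sqrt\psi-1)/(\sqrt\psi+1)$. These violate CHSH, so Theorem 4 applies.

**For $\psi=4$, order matters at stage 2 only.** We show that $P_3$ is local. Code observations as $\pm1$. A nonconstant sequence of length 3 is determined by its minority observation and the position of that observation. Each agent thus has four nontrivial inputs, each consisting of a post and a minority observation, and must output a position.

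For minority observations $x,y$, the two positions must coincide with probability $\psi_{ij}^{xy}/(\psi_{ij}^{xy}+2)$, which is $2/3$ or $1/9$. The input pairs with probability $2/3$ form an 8-cycle. The remaining pairs are at distance three on this cycle.

Consider the following strategies. Each divides the eight inputs into groups, rotates the cycle uniformly, and assigns distinct uniformly random positions to the groups.

| Groups | Coincidence at distance 1 | Coincidence at distance 3 | Weight |
|---|---|---|---|
| Arcs of lengths 4, 4 | $3/4$ | $1/4$ | $20/45$ |
| Arcs of lengths 3, 3, 2 | $5/8$ | $0$ | $24/45$ |
| One group per agent | $0$ | $0$ | $1/45$ |

The mixture has coincidence probabilities $2/3$ and $1/9$. By symmetry among positions, it equals $P_3$. Hence $\tau=3$.

### 5.2 Three Doors

Posts are not needed for order to matter. Give each agent one post, let $s,x,y\in\{1,2,3\}$, and take

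$$O(x,y\mid s)\propto2^{[x=s]}\,9^{[x=y]}\,2^{[y=s]}.$$

Assumptions (A1) and (A2) hold. Give agent 1 the uniform marginals on $(1,2)$ and $(3,2)$, and agent 2 those on $(1,2)$ and $(1,3)$. Code the first element of each pair as $+1$. The expected products under $\Pi$ are $4/5$, $1/2$, $1/2$ and $-1/2$, so the CHSH expression equals $2.3$.

By Theorem 4, every lossless clustering is exponentially large. By Corollary 1, this never happens with two doors and one post.

### 5.3 Arbitrarily Late Collapse

**Theorem 5.** *For every $T$, there is an instance of Example 1 with $T<\tau<\infty$.*

*Proof.* See Appendix A.3. □

The instances have many posts and weak correlations. At balanced counts, $B_r$ is then more correlated than $\Pi$ by a factor of about $r/(r-1)$. We place the threshold for locality between the two and apply Theorem 3. Consequently, no fixed number of stages suffices to test whether order eventually stops mattering.

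## 6. Related Work

PE was introduced by Oliehoek, Whiteson, and Spaan (2009) and developed by Oliehoek et al. (2013). Related criteria compress occupancy states (Dibangoye, Amato, Buffet, & Charpillet, 2016) and sliding windows (Koops, Junges, & Jansen, 2024). PE guarantees equal best responses against every policy of the other agent. Count clustering under correlated noise has no such guarantee, because a teammate who uses order can make it profitable to use order too. It is lossless because both agents forget together.

Xu and Chen (2012) study sufficient statistics for sensors with dependent observations, where the statistics are pooled for inference. Under (A1), posts and counts are always sufficient in that sense. Theorem 4 shows that agents who act separately may still need exponentially more types.

Lehrer et al. (2010) characterize when one information structure is better than another in all common-interest games, using garblings with shared randomness; see also Hogeboom-Burr and Yüksel (2022). Lemmas 1 and 2 are applications of that theory. It compares two given structures, whereas our results concern how the comparison changes as observations accumulate. For a single decision maker, Mu, Pomatto, Strack, and Tamuz (2021) show that strict asymptotic inequalities give exact Blackwell dominance in large samples. Theorem 3 has a similar form, although order never matters to a single agent.

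Sampling $\Pi$ is a relative of correlated sampling, in which two parties with different marginals try to agree (Bavarian et al., 2016). The chain in Theorem 1 resembles standard samplers for contingency tables (Diaconis & Sturmfels, 1998). Asymptotic formulas for permanents in terms of matrix scaling are known (McCullagh, 2014; Ottolini & Starr, 2026). We prove Lemma 4 directly because we need high-order accuracy that is uniform up to the boundary of the simplex. Theorem 4 uses the blowing-up method of Ahlswede, Gács, and Körner (1976). The geometry behind Theorem 5 is that of Grothendieck's (1953) lower bound $\pi/2$.

## 7. Future Work

The most direct open question is the boundary case. We conjecture that $\tau<\infty$ implies strict locality of $\Pi$, which would make Theorem 3 an equivalence. It would also be useful to bound $\tau$ in terms of the slack $\varepsilon$, and to know whether Theorem 5 holds with a fixed number of posts.

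Our analysis covers two agents and a fixed state. A planner also meets past policies in which one agent acts while the other continues to listen. Finding the clusterings that survive in those branches, and measuring their effect within GMAA\*-ICE, remains to be done.

## 8. Conclusions

Correlated noise destroys probabilistic equivalence, but it need not destroy lossless clustering. For two listening agents, the order of observations matters up to a collapse stage and never afterwards. The Yule matrix decides whether the collapse is immediate. Outside a boundary case, the scaling box decides whether it occurs at all, and thereby whether the number of types needed grows polynomially or exponentially.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

There are finitely many pairs of posts, so we fix one and write $K=K_{ij}$. We derive a contracting recursion for $\log\rho_r$ and compare it with a smooth approximate solution.

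**A recursion.** Let $\operatorname{per}(m,n)$ be the permanent of the $r\times r$ matrix that repeats row $x$ of $K$ exactly $m_x$ times and column $y$ exactly $n_y$ times. The normalizing constant of $P_r$ is $r!\operatorname{per}(m,n)/(\prod_xm_x!\prod_yn_y!)$. With $m'=m-e_x$ and $n'=n-e_y$, it follows that

$$\rho_r(x,y)=r\,K(x,y)\,\frac{\operatorname{per}(m',n')}{\operatorname{per}(m,n)}.$$

Expand the denominator along one row $x$ and one column $y$, and apply the same formula at size $r-1$. This gives

$$\frac1{\rho_r(x,y)}=\frac1r+\Big(1-\frac1r\Big)\sum_{x',y'}\omega_{xy}^{x'y'}B_{r-1}(x',y'\mid m',n'),\tag{A.1}$$

where $\omega_{xy}^{x'y'}=1/\psi(x,x';y,y')$. Let $c\in(0,1]$ be the least of these coefficients. All of them lie in $[c,1/c]$, and hence so does $\rho_r$.

For $\phi\in\mathbb R^{X\times Y}$, define

$$G_{xy}(h,u,v,\phi)=-\log\Big(h+(1-h)\Big[c+\sum_{x',y'}(\omega_{xy}^{x'y'}-c)\,u_{x'}v_{y'}e^{\phi_{x'y'}}\Big]\Big).$$

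Put $\phi_r=\log\rho_r$ and $h=1/r$. Since $B_{r-1}$ sums to one, (A.1) becomes

$$\phi_r(u,v)_{xy}=G_{xy}\big(h,u',v',\phi_{r-1}(u',v')\big),\qquad u'=\frac{u-he_x}{1-h},\quad v'=\frac{v-he_y}{1-h}.\tag{A.2}$$

Undefined coordinates of $\phi_{r-1}$ have coefficient zero here.

On any set where $\phi$ is bounded above, the absolute partial derivatives of $G_{xy}$ with respect to $\phi$ sum to at most some $\chi<1$. This is due to the constant $c$ inside the brackets. The bound is uniform over $h\in[0,1/2]$ and probability vectors $u,v$.

**The limit.** At $h=0$, the map $G$ is a contraction of $\{\phi:\phi\le-\log c\}$ into itself. Let $\phi^{(0)}(u,v)$ be its fixed point. The matrix $\mathrm{Id}-\partial_\phi G$ is invertible there. By the implicit function theorem, $\phi^{(0)}$ extends smoothly to a neighborhood of the product of the closed simplices.

For $\Pi(x,y)=\alpha(x)K(x,y)\beta(y)$ and $u_xv_y>0$, we have

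$$\sum_{x',y'}\omega_{xy}^{x'y'}\,\Pi(x',y')=\frac{(u_x/\alpha(x))\,(v_y/\beta(y))}{K(x,y)}=\frac1{\rho(x,y)}.$$

Thus $\log\rho$ solves the fixed-point equations on the coordinates with $u_xv_y>0$. These equations involve no other coordinates, so $\rho=e^{\phi^{(0)}}$ on them.

**Higher orders.** Fix $N=|X|$. We choose smooth functions $\phi^{(1)},\dots,\phi^{(N)}$ so that $\Phi(h,u,v)=\sum_{l=0}^Nh^l\phi^{(l)}(u,v)$ satisfies

$$\Phi(h,u,v)_{xy}-G_{xy}\Big(h,u',v',\Phi\big(\tfrac h{1-h},u',v'\big)\Big)=O(h^{N+1}).\tag{A.3}$$

For $l\ge1$, the coefficient of $h^l$ on the left is $(\mathrm{Id}-\partial_\phi G)\phi^{(l)}$ plus a smooth expression in the earlier functions and their derivatives. We can therefore make these coefficients vanish one after another. The remainder is uniform by compactness.

Let $d_r$ be the maximum of $|\phi_r-\Phi(1/r,\cdot,\cdot)|$ over all inputs and defined coordinates. Both functions are uniformly bounded. Hence (A.2) and (A.3) give

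$$d_r\le\chi\,d_{r-1}+O(r^{-N-1}),$$

and so $d_r=O(r^{-N-1})$. We conclude that

$$\rho_r-\rho=\big(e^{\Phi(1/r,\cdot,\cdot)}-e^{\phi^{(0)}}\big)+O(r^{-N-1}).$$

The first term and each of its derivatives are $O(1/r)$, so its norm is $O(1/r)$ by (N3). Agent 1's data take $O(r^N)$ values, so the second term has norm $O(1/r)$ by (N2). □

### A.2 Proof of Theorem 4

Choose finitely many inputs and $\gamma>0$ such that no local box on these inputs is entrywise within $\gamma$ of $\Pi$. For a pair of these inputs, call $(\vec x,\vec y)$ *typical* if its empirical distribution of pairs is entrywise within $\gamma$ of $\Pi$.

It is impossible to assign one sequence to each input so that all pairs are typical. Otherwise, reading a common random position would give a local box within $\gamma$ of $\Pi$. We construct such an assignment from a lossless clustering in which agent 1 has at most $e^{\eta t}$ clusters, for small fixed $\eta>0$ and large $t$. The argument for agent 2 is symmetric.

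For each chosen input $(i,u)$, take counts $m$ with the same support as $u$ and with $|m_x-tu_x|\le1$. Choose counts $n$ for each $(j,v)$ in the same way. These counts have probability at least $t^{-O(1)}$ under the product measures $u^t$ and $v^t$. Let $C$ be the largest cluster with post $i$ and counts $m$. Then $u^t(C)\ge e^{-2\eta t}$ for large $t$.

Fix a pair of inputs. Let $\Pi^t$ be the distribution of $t$ independent outputs of $\Pi$. Conditioned on counts $m,n$, it equals $P_t$.

Let $C^+$ consist of the sequences within Hamming distance $2\sqrt\eta\,t$ of $C$. By McDiarmid's (1989) inequality, the distance to $C$ deviates from its mean by $a$ or more, in a given direction, with probability at most $e^{-2a^2/t}$. The lower tail shows that the mean is at most $\sqrt\eta\,t$. The upper tail then gives $u^t(C^+)\ge1-e^{-2\eta t}$.

Call $\vec y$ *good* if $\Pi^t(C^+\mid\vec y)\ge1/2$. By Markov's inequality, a uniform sequence with counts $n$ is good with probability $1-o(1)$.

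Changing one entry of $\vec x$ within the support of $u$ changes $\Pi^t(\vec x\mid\vec y)$ by a bounded factor. Summing over Hamming balls around the points of $C$ shows that, for good $\vec y$ with counts $n$,

$$P_t(C\mid\vec y)\ge\Pi^t(C\mid\vec y)\ge e^{-\zeta t},\tag{A.4}$$

where $\zeta=\zeta(\eta)>0$ tends to zero with $\eta$. In particular, $\Pi^t$ gives the counts $(m,n)$ probability at least $e^{-2\zeta t}$. Hoeffding's inequality now yields

$$P_t(\text{not typical})\le2|X||Y|\,e^{-2\gamma^2t+2\zeta t}.\tag{A.5}$$

Take $(f,g)$ from Lemma 1. These maps preserve $P_t$ on average, and $f$ has a single value $f(C)$ on $C$. Let $\vec y$ be uniform with counts $n$ and independent of $(f,g)$. By (A.4),

$$\Pr\big[\vec y\text{ is good and }(f(C),g(\vec y))\text{ is not typical}\big]\le e^{\zeta t}P_t(\text{not typical}).$$

Choose $\eta$ so that $3\zeta<2\gamma^2$ for all the chosen input pairs. By (A.5), the pair $(f(C),g(\vec y))$ is then typical with probability $1-o(1)$.

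Draw $(f,g)$ once, and draw one $\vec y$ for each input of agent 2. By a union bound, all pairs are typical with positive probability, which is the desired contradiction. Count clustering has polynomial size, so Theorem 1 also gives $\tau=\infty$. □

### A.3 Proof of Theorem 5

Fix an even $r\ge\max(T,2)$. Put $\vartheta=1-1/(2r)$ and $\kappa=8\vartheta/\pi$. Let $d\to\infty$, and give each agent $M=\lceil d^{3/2}\rceil$ posts. Draw independent uniform unit vectors $p_i,q_j\in\mathbb R^d$, and put $c_{ij}=\langle p_i,q_j\rangle$. With probability tending to one:

1. $c_*=\max|c_{ij}|=O(\sqrt{\log d/d})$;
2. $M^{-2}\sum_{i,j}c_{ij}^2=(1+o(1))/d$;
3. $|M^{-1}\sum_i\sigma_ip_i|\le(1+o(1))\sqrt{2/(\pi d)}$ for all signs $\sigma_i$, and likewise for the $q_j$.

The first property follows from spherical concentration and a union bound. The second follows from Chebyshev's inequality, since the $c_{ij}$ are pairwise independent.

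For the third, note that $\max_\sigma|\sum_i\sigma_ip_i|=\sup_{|z|=1}\sum_i|\langle p_i,z\rangle|$. Each summand has mean $(1+o(1))\sqrt{2/(\pi d)}$. Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected uniform deviation of the sum by $4\sqrt M=o(M/\sqrt d)$.

Fix such vectors and set $\psi_{ij}=e^{\kappa c_{ij}}$.

**Order matters at stage $r$.** Give both agents counts $(r/2,r/2)$, and code observations as $\pm1$. Under $P_r$, the number $N$ of pairs $(+1,+1)$ has a hypergeometric distribution tilted by $\psi_{ij}^N$. The untilted mean is $r/4$ and the untilted variance is $r^2/(16(r-1))$. The expected product of the first pair is therefore

$$E_{ij}=\frac{4\,\mathbf EN}r-1=(1+o(1))\,\frac{\kappa\,r}{4(r-1)}\,c_{ij}.$$

By property 2,

$$M^{-2}\sum_{i,j}c_{ij}E_{ij}=(1+o(1))\,\frac{r-1/2}{r-1}\cdot\frac2{\pi d}.$$

By property 3 and the Cauchy–Schwarz inequality, this expression is at most $(1+o(1))\,2/(\pi d)$ for every local box. Hence $P_r$ is not local for large $d$, and Theorem 1 gives $\tau>r$.

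**The scaling box is strictly local.** Now code observations as $0$ and $1$, and let $u,v$ denote the probabilities of $1$. A box with these marginals has density $1+(x-u)(y-v)\Gamma$ with respect to the product box, where $\Gamma$ depends only on the inputs. For $\Pi$, with $\lambda=\kappa c_{ij}$, the odds ratio gives

$$(1+(1-u)(1-v)\Gamma)(1+uv\Gamma)=e^\lambda\,(1-(1-u)v\Gamma)(1-u(1-v)\Gamma).$$

By the implicit function theorem, $\Gamma^\Pi=\lambda+\lambda^2S(\lambda,u,v)$ for small $\lambda$, with $S$ smooth near $\{0\}\times[0,1]^2$. Expand $S$ in a Fourier series in $(u,v)$ as in (N3), and apply (N2) to each coefficient as a function of $(i,j)$. This yields

$$\|\Gamma^\Pi-\kappa c\|=O(\sqrt M\,c_*^2)=o(1).\tag{A.6}$$

We next build a local box with $\Gamma$ close to $(8/\pi)c$. Let $\xi$ be standard normal. We need functions $f_u$, bounded uniformly in $u$, such that

$$\mathbf Ef_u(\xi)=0,\qquad\mathbf E\,\xi f_u(\xi)=\sqrt{8/\pi},\qquad u+u(1-u)f_u\in[0,1].$$

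Choose $z$ with $\Pr(\xi>z)=u$, and consider $(\mathbf 1[\xi>z]-u)/(u(1-u))$. Its covariance with $\xi$ is $e^{-z^2/2}/(\sqrt{2\pi}\,u(1-u))$. Comparing the Gaussian measures of a square and its inscribed disc gives $(1-2u)^2\ge1-e^{-z^2/2}$. The covariance is thus at least $\sqrt{8/\pi}$, and we scale the function down to obtain $f_u$.

The unscaled covariance tends to infinity as $u\to0$, so $f_{u_0}\ge-1$ for some small $u_0$. We use $f_{u_0}$ for all $u<u_0$, and proceed symmetrically near $1$. This makes the family uniformly bounded.

The agents share a standard Gaussian vector $W\in\mathbb R^d$. Agent 1 outputs $1$ with probability $u+u(1-u)f_u(\langle p_i,W\rangle)$, and agent 2 acts likewise. Call this local box $\Lambda$. In terms of normalized Hermite coefficients, Mehler's formula gives

$$\Gamma^\Lambda=\sum_{l\ge1}\hat f_u(l)\,\hat f_v(l)\,c_{ij}^l.$$

The coefficients are uniformly bounded, so (N1) and (N2) give

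$$\|\Gamma^\Lambda-(8/\pi)c\|=O(\sqrt M\,c_*^2)=o(1).\tag{A.7}$$

By (A.6) and (A.7), $\|\Gamma^\Pi-\vartheta\Gamma^\Lambda\|=o(1)$. Write

$$\Pi=\vartheta\Lambda+\tfrac{1-\vartheta}2\,(u\otimes v)+\tfrac{1-\vartheta}2\,\Lambda',$$

where $\Lambda'$ has $\Gamma=2(\Gamma^\Pi-\vartheta\Gamma^\Lambda)/(1-\vartheta)$. For large $d$, Lemma 3 shows that $\Lambda'$ is a local box. Hence $\Pi$ is strictly local, and Theorem 3 gives $\tau<\infty$. □
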